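\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\begin{frontmatter}

\title{Sharp Uniform Rates for Specification Testing of Integrated Diffusion Processes at a Fixed Observation Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The uniform convergence rates of Ji and Zhu for integrated diffusion processes are intended as tools for specification testing, and they require a vanishing observation interval. We determine what can be achieved for two standard specifications when the interval is fixed. The hidden diffusion is stationary and mixing, has an exponential moment, and has coefficients of integer smoothness $s\ge2$. Distances are uniform on a compact interval where the diffusion is nondegenerate. With $n$ observations, the minimax separation rate for testing a linear drift, the diffusion coefficient being unknown, is $n^{-s/(4s+14)}$. For Lipschitz models on the line with bounded diffusion coefficient, the minimax rate at which this coefficient can be separated from the Ornstein-Uhlenbeck model is $n^{-(s+1)/(4s+14)}$. These rates are also the optimal widths of honest confidence bands at an Ornstein-Uhlenbeck process. They are attained by a fixed finite set of sample moments, and one explicit example gives both lower bounds.
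\end{abstract}

\end{frontmatter}

\section{Introduction}
In many applications a diffusion is recorded only through its integral, as when positions are measured instead of velocities, or integrated volatility instead of spot volatility. Parametric inference from such data is studied in \cite{gloter2001,ditlevsen2004,gloter2008}. Nonparametric estimators of the coefficients were proposed in \cite{nicolau2007,comte2009}. Ji and Zhu \cite{jizhu} obtained uniform convergence rates for the Nadaraya-Watson estimators, with specification testing as a principal motivation. These nonparametric results all require the observation interval to tend to zero.

For a directly observed diffusion, a fixed interval leads to a mildly ill-posed estimation problem \cite{gobet2004}. Sharp tests in the uniform norm are available for continuous records \cite{brutsche2022}. The procedures closest to ours are moment tests. Forman, Markussen and S{\o}rensen \cite{forman2011} test linear drift diffusions through the exponential form of the autocorrelation. Corradi and Distaso \cite{corradi2006} compare moments of realized volatility with the moments of integrated volatility under a parametric model. We are not aware of an earlier nonparametric separation rate for integrated observations at a fixed interval.

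Let $Y_t=\int_0^tX_v\,dv$, where
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t .
\end{equation}
The data are $\breve X_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$, $i=1,\dots,n$. For twice differentiable coefficients, bandwidth $h$ and $2+q$ finite moments, the uniform error bound of \cite{jizhu} for $\sigma^2$ is proportional to
\[
\Delta h^{-1/(1+q)}+\sqrt{(\log n)^3/(nh)}+h^2 ,
\]
and the bound for $b$ contains the term $\Delta^{\frac12-\frac1{2+q}}$. Neither tends to zero when $\Delta$ is fixed. Yet the simulations in \cite{jizhu} increase $n$ at fixed values of $\Delta$, for the Cox-Ingersoll-Ross (CIR) and Ornstein-Uhlenbeck (OU) processes. We ask how accurately such data can confirm these specifications in the uniform norm, by any method.

We answer this question for the linear drift shared by the two models, and for the full OU specification. The alternatives are the stationary, mixing, light-tailed models of Section 2, and the norm is taken over a compact interval. For twice differentiable coefficients the exact rates are
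\[
n^{-3/22}\ \text{ for }\sigma^2,\qquad n^{-1/11}\ \text{ for }b .
\]
Thus the condition $\Delta\to0$ can be removed for these problems, and our lower bounds give the precise price.

Polynomial rates are not what linearization suggests. Given the data, an OU process has a conditional variance bounded away from zero at all times. To first order, a perturbation of the coefficients is therefore seen through a Gaussian convolution. In severely ill-posed linear problems with finite smoothness, even testing has logarithmic rates \cite{ingster2012}. Here the information lies in the second order. We construct combinations of moments whose first variation vanishes and whose second variation controls a negative Sobolev norm of the perturbation. The representation of covariances through the spectrum of the generator is classical, see \cite{hansen1998}. Our use of fourth moments to control a squared gradient is in the spirit of the fourth moment theorems for eigenfunctions \cite{ledoux2012}.

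The lower bounds come from the process $Z+\chi(Z)$, where $Z$ is an OU process and $\chi$ is a narrow oscillating bump. The main difficulty is that the data are not Markovian. A known remedy is to reveal some values of the hidden process \cite{gloterjacod2001,gloter2008}, but this would make the bump visible at first order. We therefore introduce the perturbation in two stages, and reveal the even grid values in one stage and the odd grid values in the other.

Section 2 states the assumptions and the theorems. The auxiliary lemmas are in Section 3 and the theorems are proved in Section 4. Section 5 returns to the CIR and OU processes.

\section{Assumptions and Main Theorems}
Fix $\Delta>0$, an integer $s\ge2$, a constant $R$, and nondegenerate compact intervals $I$ and $I^+$, with $I$ contained in the interior of $I^+$. Write $\|\phi\|_I=\sup_I|\phi|$.

\begin{assumption}\label{as1}
$(1)$ The process $X$ stays in an open interval $\mathfrak D\supset I^+$. On $\mathfrak D$, the functions $b$ and $\sigma$ are $s$ times continuously differentiable, $\sigma>0$, and $|b(x)|+\sigma(x)\le R(1+|x|)$.\\
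$(2)$ The process $X$ is strictly stationary with density $\pi$. Its strong mixing coefficients satisfy $\alpha(t)\le R(1+t)^{-2}$, and $\E e^{|X_0|/R}\le R$.\\
$(3)$ On $I^+$, the derivatives of $b$ and $\sigma$ of orders $0,\dots,s$ are bounded by $R$, and $\min(\sigma,\pi)\ge1/R$.
\end{assumption}

\begin{assumption}\label{as2}
$\mathfrak D=\R$, and $\sigma$, $|\sigma'|$ and $|b'|$ are bounded by $R$.
\end{assumption}

Let $\Sigma_1$ be the class of models satisfying Assumption \ref{as1}, and $\Sigma_2$ the class satisfying both assumptions. Let $\mathcal P$ be a nonempty compact set of parameters $\vartheta=(\kappa,\theta,\sigma_0)\in(0,\infty)\times\R\times(0,\infty)$. Put $b_\vartheta(x)=\kappa(\theta-x)$, and write $P_\vartheta$, $\E_\vartheta$ for the stationary OU model with coefficients $(b_\vartheta,\sigma_0)$. We take $R$ so large that these OU models satisfy both assumptions with $R/2$ in place of $R$. Positive constants $c,C$ depend only on $s,R,I,I^+,\mathcal P$ and $\Delta$. They are uniform over $\Delta$ in a compact subset of $(0,\infty)$.

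We use two discrepancies between a model and a parameter $\vartheta$. The first is
\[
D_\vartheta=\max_{m}\left|\E\, m(\breve X_1,\dots,\breve X_6)-\E_\vartheta\, m(\breve X_1,\dots,\breve X_6)\right|,
\]
where $m$ ranges over the monomials of degree at most four. The second involves only $\gamma_k=\E[(\breve X_1-\theta)(\breve X_{1+k}-\theta)]$, $k=0,1,2$. With $z_0=e^{-\kappa\Delta}$, it is
\begin{equation}\label{J}
J_\vartheta=\gamma_0-\Lambda(z_0)\gamma_1-\Lambda'(z_0)(\gamma_2-z_0\gamma_1),
\qquad \Lambda(z)=\frac{2(z-1-\log z)}{(1-z)^2}.
\end{equation}

The \emph{risk} of a test based on $\breve X_1,\dots,\breve X_n$ is the sum of its maximal error probabilities under the null hypothesis and under the alternative. A \emph{band} for a coefficient $\phi$ consists of a data-dependent function $\hat\phi$ and a data-dependent radius $\hat\rho$. It is \emph{$\varepsilon$-honest} over a class if $P(\|\hat\phi-\phi\|_I\le\hat\rho)\ge1-\varepsilon$ for every model in that class.

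\begin{theorem}\label{thm-diffusion}
For every model in $\Sigma_2$ and every $\vartheta\in\mathcal P$,
\begin{equation}\label{stab-sigma}
\|\sigma^2-\sigma_0^2\|_I\le C\,D_\vartheta^{(s+1)/(2s+7)} .
\end{equation}
Let $a_n=n^{-(s+1)/(4s+14)}$ and consider, within $\Sigma_2$, the hypotheses
\[
H_0:\ (b,\sigma)=(b_\vartheta,\sigma_0)\text{ for some }\vartheta\in\mathcal P,
\qquad
H_1(\rho):\ \inf_{\vartheta\in\mathcal P}\|\sigma^2-\sigma_0^2\|_I\ge\rho .
\]
For each $\varepsilon\in(0,1/4)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following statements hold for all large $n$.\\
$(1)$ Some test has risk at most $2\varepsilon$ against $H_1(C_\varepsilon a_n)$. Every test has risk at least $1-\varepsilon$ against $H_1(c_\varepsilon a_n)$.\\
$(2)$ Some band for $\sigma^2$ is $\varepsilon$-honest over $\Sigma_2$ and satisfies $P(\hat\rho\le C_\varepsilon a_n)\ge1-\varepsilon$ throughout $H_0$. Every band that is $\varepsilon$-honest over $\Sigma_2$ satisfies $P_\vartheta(\hat\rho\ge c_\varepsilon a_n)\ge1-3\varepsilon$ for all $\vartheta\in\mathcal P$.
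\end{theorem}

\begin{remark}
The exponent in \eqref{stab-sigma} cannot be increased, since otherwise the test in Section 4 would violate the lower bound in $(1)$. Its value is dictated by the unknown drift. If $b=b_\vartheta$ exactly, the proof gives the larger exponent $s/(2s+3)$, up to a logarithmic factor.
\end{remark}

For the drift, the diffusion coefficient is left unspecified under both hypotheses.

\begin{theorem}\label{thm-drift}
For every model in $\Sigma_1$ and every $\vartheta\in\mathcal P$, we have $J_\vartheta\ge0$, with equality if and only if $b=b_\vartheta$. Moreover,
\begin{equation}\label{stab-b}
\|b-b_\vartheta\|_I\le C\,J_\vartheta^{s/(2s+7)} .
\end{equation}
Let $a_n^*=n^{-s/(4s+14)}$ and consider, within $\Sigma_1$, the hypotheses
\[
H_0:\ b=b_\vartheta\text{ for some }\vartheta\in\mathcal P,
\qquad
H_1(\rho):\ \inf_{\vartheta\in\mathcal P}\|b-b_\vartheta\|_I\ge\rho .
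\]
Then statements $(1)$ and $(2)$ of Theorem \ref{thm-diffusion} hold with $b$, $\Sigma_1$, $a_n^*$ in place of $\sigma^2$, $\Sigma_2$, $a_n$. The lower bounds remain true with $\Sigma_2$ in place of $\Sigma_1$.
\end{theorem}

\begin{remark}
The optimal tests use no bandwidth and do not depend on $s$. If $\Delta\le1$ varies with $n$, one can thin the record of $Y$ to a step in $[1,2]$. The upper bounds then hold uniformly in $\Delta\le1$, with $T=n\Delta$ in place of $n$. We claim sharpness only for fixed $\Delta$. The bands are valid over the whole class, but their radii are shown to be small only under $H_0$. The theorems do not give a rate for estimating arbitrary coefficients.
\end{remark}

\section{Auxiliary Lemmas}
Fix $\vartheta\in\mathcal P$. Replacing $X_t$ by $\sqrt{2\kappa}\,(X_{t/\kappa}-\theta)/\sigma_0$, we may assume in this section that $\vartheta=(1,0,\sqrt2)$. This replaces $\Delta$ by $\kappa\Delta$, transforms the intervals affinely, and replaces $R$ by another constant. The discrepancies change by bounded factors, and we denote them by $D$ and $J$. All processes are extended stationarily to $t\in\R$.

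Put $a=\sigma^2/2$ and $L=a\partial_x^2+b\partial_x$. We use the following standard facts on stationary scalar diffusions, see \cite{kent1978,hansen1998}. The density $\pi$ is proportional to $a^{-1}\exp(\int b/a)$. The process is reversible, so its semigroup $P_t=e^{tL}$ is self-adjoint on $L^2(\pi)$. Denote the inner product by $\langle\cdot,\cdot\rangle$, and set
\[
\|\phi\|_k=\|(1-L)^{k/2}\phi\|_{L^2(\pi)},\qquad k\in\mathbb Z .
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_{-1}$ are dual, and $\|\phi\|_1^2=\int(\phi^2+a(\phi')^2)\pi$ for $\phi\in C_c^2(\mathfrak D)$. Under Assumption \ref{as2}, this formula holds on the whole form domain, which is the corresponding weighted Sobolev space.

By It\^o's formula, the identity function $x$ belongs to the domain of $L$, and $Lx=b$. Define
\[
\beta=b+x=(L+1)x,\qquad \mu=R+1,\qquad r=-(\mu-L)^{-1}\beta .
\]

\begin{lemma}\label{lem-J}
For every model in $\Sigma_1$, we have $J\ge c\|\beta\|_{-3}^2$, and $J=0$ if $\beta=0$. Moreover,
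\[
\|r\|_{-1}^2\le CJ,\qquad \|r\|_{C^{s+2}(I^+)}\le C .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $x$ for $-L$, so that $\E X_0X_t=\int e^{-\lambda|t|}\nu(d\lambda)$. Write $z=e^{-\lambda\Delta}$ and $q=(1-z)/(\lambda\Delta)$, with $q=1$ at $\lambda=0$. Integration over the observation intervals gives
\[
\gamma_0=\int q^2\Lambda(z)\,d\nu,\qquad \gamma_1=\int q^2\,d\nu,\qquad \gamma_2=\int q^2z\,d\nu .
\]
Therefore,
\[
J=\int q^2\left[\Lambda(z)-\Lambda(z_0)-\Lambda'(z_0)(z-z_0)\right]d\nu,\qquad z_0=e^{-\Delta}.
\]
The series $\Lambda(z)=2\sum_{k\ge0}(1-z)^k/(k+2)$ shows that $\Lambda''\ge1$ on $(0,1]$. Hence the bracket is at least $(z-z_0)^2/2$. By \eqref{J}, it is also at least $2\lambda\Delta-C$. Using the first bound for bounded $\lambda$ and the second for large $\lambda$, we obtain
\[
J\ge c\int\frac{(\lambda-1)^2}{(1+\lambda)^3}\,d\nu=c\|\beta\|_{-3}^2\ge c\|r\|_{-1}^2 .
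\]
If $\beta=0$, then $\nu$ is concentrated at $\lambda=1$, where the bracket vanishes.

The function $r$ solves $ar''+br'-\mu r=\beta$ weakly, and hence classically, on $\mathfrak D$. Also $\|r\|_0\le\|\beta\|_0\le C$, so $r$ is bounded in $L^2(I^+)$. The equation and the inequality $\|r'\|\le\epsilon\|r''\|+C_\epsilon\|r\|$ in $L^2(I^+)$ bound $r''$ in $L^2(I^+)$, and thus $r$ in $C^1(I^+)$. The equation and its first $s$ derivatives then give the last assertion.
\end{proof}

\begin{lemma}\label{lem-interp}
Let the model belong to $\Sigma_1$, and let $0\le j<m$ be integers. If $\phi\in L^2(\pi)$ and $\|\phi\|_{C^m(I^+)}\le M$, then
\[
\|\phi^{(j)}\|_I\le C_{m,M}\,\|\phi\|_{-1}^{2(m-j)/(2m+3)} .
\]
\end{lemma}

\begin{proof}
Take a smooth compactly supported kernel $K$ with integral one and vanishing moments of orders $1,\dots,m$. Put $K_h=h^{-1}K(\cdot/h)$. For $x\in I$ and $h$ below a constant $h_0$, Taylor's formula gives $|\phi^{(j)}(x)-(K_h)^{(j)}*\phi(x)|\le Ch^{m-j}$. The convolution equals $\langle\phi,\psi\rangle$, where $\psi=(K_h)^{(j)}(x-\cdot)/\pi$. Since $1/\pi$ and $\pi'/\pi$ are bounded on $I^+$, we have $\|\psi\|_1\le Ch^{-j-3/2}$. Thus
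\[
\|\phi^{(j)}\|_I\le C\left(h^{m-j}+h^{-j-3/2}\|\phi\|_{-1}\right).
\]
Choose $h^{m+3/2}=\|\phi\|_{-1}$. If this value of $h$ exceeds $h_0$, use $\|\phi^{(j)}\|_I\le M$ instead.
\end{proof}

The next two lemmas concern a model in $\Sigma_2$. Define
\[
u=x-r=(\mu+1)(\mu-L)^{-1}x,\qquad \eta=a(u')^2-1 .
\]
Solutions of \eqref{sde} started at $x<y$ and driven by the same Brownian motion remain ordered. By Gronwall's inequality, $0\le\E(X_t^y-X_t^x)\le e^{Rt}(y-x)$. The resolvent formula gives $0\le u'\le\mu+1$. Consequently,
\begin{equation}\label{u}
|\eta|\le C,\qquad |u|+|r|\le C(1+|x|),\qquad Lu=-u-(\mu+1)r .
\end{equation}
Put $\omega=\|\eta\|_{-1}$ and $\Gamma(t)=\langle\eta,P_t\eta\rangle$. For $\delta\in(0,1/3]$, the notation $A\lessapprox B$ means $A\le C(\log(1/\delta))^CB$.

Let $\I_j$ be the indicator of $((j-1)\Delta,j\Delta]$, let $\mathcal W$ be the span of $\I_1,\dots,\I_6$, and put $\tau=6\Delta$. To $w\in\mathcal W$ we associate
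\[
f(t)=\int_t^\infty e^{t-v}w(v)\,dv,\qquad g(t)=\int_{-\infty}^te^{v-t}w(v)\,dv,\qquad \ell=f+g .
\]
Then $\dot f=f-w$, $\dot g=w-g$, $\dot\ell=f-g$ and $w=(\ell-\ddot\ell)/2$. Define quartic forms on $\mathcal W$ by
\[
Q_j(w)=\int_\R\ell^{4-j}\dot\ell^{\,j}\,dt\quad(j=0,2,4),\qquad
G_t(w)=\int_\R g(v)^2f(v+t)^2\,dv\quad(t\ge0).
\]
Note that $G_t=0$ for $t\ge\tau$. Integration by parts gives
\begin{equation}\label{forms}
\int w\ell^3=\frac{Q_0+3Q_2}{2},\quad \int f\ell^3=\frac{Q_0}{2},\quad
\int f^2\ell^2=\frac{Q_0+Q_2}{4},\quad G_0=\frac{Q_0-2Q_2+Q_4}{16}.
\end{equation}

\begin{lemma}\label{lem-expansion}
Let the model belong to $\Sigma_2$, and suppose that $D\le\delta^2$. There are numbers $A_0,A_2$, depending on the model but not on $w$, such that the quartic form
\[
M(w)=A_0Q_0(w)+A_2Q_2(w)+24\int_0^\tau G_t(w)\Gamma(t)\,dt
\]
satisfies $|M(w)|\lessapprox\delta(\delta+\omega)$ for all $w\in\mathcal W$ with $\sup|w|\le1$.
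\end{lemma}

\begin{proof}
Since $J$ is a combination of second moments that vanishes for the OU model, $J\le CD$. Lemma \ref{lem-J} gives $\|r\|_{-1}\le C\delta$.

We first record two estimates. Let $q$ be a polynomial in $x$ and $u(x)$ with bounded degree and coefficients, and let $\|\phi\|_{L^4(\pi)}\le C$. Then
\begin{equation}\label{mult}
\|q\phi\|_{-1}\lessapprox\|\phi\|_{-1}+\delta .
\end{equation}
To see this, let $\tilde q$ be the continuous function that equals $q$ on $\{|x|\le C_1\log(1/\delta)\}$ and is constant on either side of this interval. We have $|\tilde q|+|\tilde q'|\lessapprox1$. Hence multiplication by $\tilde q$ has operator norm $\lessapprox1$ for $\|\cdot\|_1$, and by duality for $\|\cdot\|_{-1}$. If $C_1$ is large, the exponential moment gives $\|(q-\tilde q)\phi\|_0\le C\|q-\tilde q\|_{L^4(\pi)}\le C\delta$. This proves \eqref{mult}.

For a function of time and space, write $[d]_k^2=\int_0^\tau\|d(t)\|_k^2\,dt$. The spectral theorem, Young's inequality and the bound $(1+\lambda)\int_0^\tau e^{-\lambda t}dt\le1+\tau$ show that
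\begin{equation}\label{energy}
d(t)=\int_0^tP_{t-v}F(v)\,dv\quad\Longrightarrow\quad[d]_1\le(1+\tau)[F]_{-1}.
\end{equation}

Next we expand a fourth moment. Let $H_k(y;V)$ be the Hermite polynomials with variance $V$, defined by $\sum_k\lambda^kH_k(y;V)/k!=e^{\lambda y-\lambda^2V/2}$. Set
\[
S_t=\int_{-\infty}^tw(v)X_v\,dv,\qquad N_t=S_t+f(t)u(X_t),\qquad V_t=2\int_{-\infty}^tf^2,\qquad \tilde w=w-(\mu+1)f .
\]
By \eqref{u},
\[
dN_t=\tilde w\,r(X_t)\,dt+f\,(\sigma u')(X_t)\,dW_t,\qquad d\langle N\rangle_t-dV_t=2f^2\eta(X_t)\,dt .
\]
Moreover, $N_\tau=S_\tau$, and $N_t\to0$ in every $L^p$ as $t\to-\infty$. With $y_k(t,x)=\E[H_k(N_t;V_t)\mid X_t=x]$, It\^o's formula yields
\begin{equation}\label{ito}
\E H_4(S_\tau;V_\tau)=\int_{-\infty}^\tau\left(4\tilde w\,\langle r,y_3\rangle+12f^2\langle\eta,y_2\rangle\right)dt .
\end{equation}
The left side is the mean of a polynomial of degree four in $\breve X_1,\dots,\breve X_6$. It vanishes for the OU model, where $r=\eta=0$. Its absolute value is therefore at most $C\delta^2$.

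To approximate $y_k$, put $m_j(t,x)=\E[S_t^j\mid X_t=x]$. We have $S_t^j=j\int_0^tw(v)X_vS_v^{j-1}dv$. The Markov property and the self-adjointness of $P_t$ give
\[
m_j(t)=j\int_0^tP_{t-v}\big(w(v)\,x\,m_{j-1}(v)\big)\,dv,\qquad j\ge1,\ t\ge0 .
\]
Let $V_t^*=2\int_{-\infty}^tg^2$, and let $p_j(t,z)$ be the $j$th moment of the normal law with mean $g(t)z$ and variance $V_t^*$. Differentiating its moment generating function, we obtain
\[
\partial_tp_j=p_j''-zp_j'+jwzp_{j-1},
\]
where primes denote derivatives in $z$. Set $d_j(t,x)=m_j(t,x)-p_j(t,u(x))$. Then $d_0=0$, $d_j(t)=0$ for $t\le0$, and $\|d_j(t)\|_{L^4(\pi)}\le C$ for $j\le3$. By \eqref{u}, $d_j$ has the form in \eqref{energy} with source
\[
F_j=jwx\,d_{j-1}+r\left(jwp_{j-1}-(\mu+1)p_j'\right)+\eta\,p_j'' ,
\]
the polynomials being evaluated at $u$. Here $p_1''=0$ and $p_2''=2g^2$. Define
\[
d^\circ(t)=2\int_0^tg(v)^2P_{t-v}\eta\,dv .
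\]
Applying \eqref{mult} and \eqref{energy} successively for $j=1,2,3$, we get
\begin{equation}\label{dbounds}
[d_1]_1+[d_2-d^\circ]_1\lessapprox\delta,\qquad [d_2]_1+[d_3]_1\lessapprox\delta+\omega .
\end{equation}

The derivative of $\ell^2$ is $2f^2-2g^2$, so $V_t=\ell(t)^2+V_t^*$. Multiplying generating functions therefore gives
\[
\sum_j\binom kjH_{k-j}(fu;V_t)\,p_j(t,u)=\ell^kH_k(u;1).
\]
The same sum with $m_j$ in place of $p_j$ equals $y_k$. Hence
\begin{align*}
y_2&=\ell^2H_2(u;1)+2fu\,d_1+d_2,\\
y_3&=\ell^3H_3(u;1)+3H_2(fu;V_t)\,d_1+3fu\,d_2+d_3 .
\end{align*}
Substitute these expressions into \eqref{ito}. The terms containing no $d_j$ contribute
\[
4\langle r,H_3(u;1)\rangle\int\tilde w\ell^3+12\langle\eta,H_2(u;1)\rangle\int f^2\ell^2,
\]
which has the form $A_0Q_0+A_2Q_2$ by \eqref{forms}. The part $d^\circ$ of $d_2$ in $y_2$ contributes $24\int_0^\tau G_t\Gamma(t)dt$.

Each remaining term pairs either $qr$ with one of $d_1,d_2,d_3$, or $q\eta$ with one of $d_1,d_2-d^\circ$, for a polynomial $q$ as in \eqref{mult}. By duality, \eqref{mult} and \eqref{dbounds}, each is $\lessapprox\delta(\delta+\omega)$ in absolute value.
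\end{proof}

The numbers $A_0$ and $A_2$ are of first order in $r$ and $\eta$. The next lemma eliminates them while retaining a positive second-order term.

\begin{lemma}\label{lem-coercive}
Under the conditions of Lemma \ref{lem-expansion}, $\omega\lessapprox\delta$.
\end{lemma}

\begin{proof}
We identify a quartic form with its symmetric four-linear form. By polarization, the bound on $M$ holds at every bounded quadruple of elements of $\mathcal W$. For $2\le j\le5$, put
\[
w_j=2\cosh(\Delta)\,\I_j-\I_{j-1}-\I_{j+1}.
\]
Since $\int w_je^{\pm t}dt=0$, the associated functions $f_j,g_j,\ell_j$ vanish outside $((j-2)\Delta,(j+1)\Delta)$. Direct calculation shows that $\ell_j$ is the convolution of $\I_j$ with $2\sinh((\Delta-|t|)_+)$. In particular, it is nonnegative and not identically zero.

Evaluate the forms at $(w_2,w_2,w_5,w_5)$. Then $Q_0$ and $Q_2$ vanish, and $G_t$ equals $\frac16\int g_2(v)^2f_5(v+t)^2dv\ge0$. The integral of this expression over $t\in[0,\tau]$ is $\frac16\int g_2^2\int f_5^2>0$. Since $\Gamma$ is nonnegative and nonincreasing,
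\begin{equation}\label{weak}
\Gamma(\tau)\lessapprox\delta(\delta+\omega).
\end{equation}

Choose multiples $w_-$ of $\I_1$ and $w_+$ of $\I_5$ for which $\ell_\pm(t)=e^{\pm t}$ on $[\Delta,4\Delta]$. Integration by parts gives the following values of the vector $(Q_0,Q_2,Q_4)$:
\begin{align*}
(w_3,w_+,w_+,w_+):&\quad (1,-1,-3)\int\ell_3e^{3t}dt,\\
(w_3,w_+,w_+,w_-):&\quad (1,-\tfrac13,1)\int\ell_3e^{t}dt,\\
(w_3,w_3,w_+,w_-):&\quad \int\left(\ell_3^2,\ \tfrac16(\dot\ell_3^2-\ell_3^2),\ -\dot\ell_3^2\right)dt .
\end{align*}
The first two vectors are linearly independent and orthogonal to $(3,6,-1)$. The inner product of the third with $(3,6,-1)$ is $2\int(\ell_3^2+\dot\ell_3^2)>0$. Hence some linear combination $\mathcal T$ of the three evaluations satisfies
\[
\mathcal TQ_0=\mathcal TQ_2=0,\qquad\mathcal TQ_4=16 .
\]
Its coefficients depend only on $\Delta$, and they do so continuously.

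The function $k(t)=\mathcal TG_t$ is Lipschitz, vanishes at $\tau$, and satisfies $k(0)=1$ by \eqref{forms}. Applying $\mathcal T$ to $M$, we obtain
\begin{equation}\label{strong}
\left|\int_0^\tau k(t)\Gamma(t)\,dt\right|\lessapprox\delta(\delta+\omega).
\end{equation}
The transform $\Psi(\lambda)=\int_0^\tau k(t)e^{-\lambda t}dt$ is bounded on $[0,\infty)$, and $\Psi(\lambda)=\lambda^{-1}+O(\lambda^{-2})$ as $\lambda\to\infty$. Consequently,
\[
(1+\lambda)^{-1}\le2\Psi(\lambda)+Ce^{-\lambda\tau},\qquad\lambda\ge0 .
\]
Integrate this inequality against the spectral measure of $\eta$. By \eqref{weak} and \eqref{strong}, we get $\omega^2\lessapprox\delta(\delta+\omega)$, which implies $\omega\lessapprox\delta$.
\end{proof}

We now construct the example. Let $Z$ be the stationary solution of $dZ_t=-Z_tdt+\sqrt2\,dW_t$, and let $x_0$ be the midpoint of $I$. Fix a nonzero $\varphi\in C_c^\infty(-1,1)$ with $\int z^j\varphi(z)dz=0$ for $0\le j\le s+3$, and put
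\[
\chi(z)=h^{s+2}\varphi\big((z-x_0)/h\big).
\]
Constants may now depend on $\varphi$. Consider first the block $[0,2\Delta]$. Let $\iota(t)=(\I_1(t),\I_2(t))$, and define
\[
U_0=(Z_0,Z_{2\Delta}),\qquad \zeta=\int_0^{2\Delta}Z_t\,\iota(t)\,dt,\qquad U=(U_0,\zeta),\qquad
\xi^B=\int_B\chi(Z_t)\,\iota(t)\,dt
\]
for Borel sets $B\subset[0,2\Delta]$. Let $\mathbb Q^B$ be the law of $(U_0,\zeta+\xi^B)$. The squared Hellinger distance between densities $p,q$ is $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$.

\begin{lemma}\label{lem-block}
If $B\subset B'$ and $B'\setminus B\subset[\Delta/2,3\Delta/2]$, then $\mathsf H(\mathbb Q^B,\mathbb Q^{B'})\le Ch^{2s+7}$ for all small $h$.
\end{lemma}

\begin{proof}
The vector $U$ is a nondegenerate Gaussian vector. Write $Z_t=\E[Z_t\mid U]+\tilde Z_t$. The first term is linear in $U$ with bounded coefficients, and $\tilde Z$ is independent of $U$. For fixed $(U_0,\tilde Z)$, the vector $\xi=\xi^B$ is a smooth function of $\zeta$, and
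\begin{equation}\label{xi}
|\partial_\zeta^k\xi|\le Ch^{s+2-k}\mathcal L\quad(0\le k\le4),\qquad
\mathcal L=\int_0^{2\Delta}\I_{\{|Z_t-x_0|\le h\}}\,dt .
\end{equation}
The transition density of $Z$ is at most $Ct^{-1/2}$ for $t\le2\Delta$. Thus the mean of $\mathcal L$ is at most $Ch$ from every starting point, and the Markov property gives $\E\mathcal L^p\le p!\,(Ch)^p$ for integers $p\ge1$.

For small $h$ and $\upsilon\in[0,1]$, the map $\Phi_\upsilon(\zeta)=\zeta+\upsilon\xi$ is a diffeomorphism of $\R^2$. It moves points by at most one, and its Jacobian determinant lies in $[1/2,2]$. Put $\mathcal E=Ce^{C|U|}$ and $q^B=d\mathbb Q^B/d\mathbb Q^\emptyset$. A change of variables in the conditional Gaussian law of $\zeta$ gives
\begin{equation}\label{change}
\mathcal E^{-1}\le q^B(U)\le\mathcal E,\qquad
\E\left[F(U_0,\Phi_\upsilon(\zeta))/\mathcal E\right]\le\E F(U)\quad\text{for }F\ge0 .
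\end{equation}
By the Cauchy-Schwarz inequality,
\[
\mathsf H^2(\mathbb Q^B,\mathbb Q^{B'})\le\E\left[(q^B-q^{B'})^2(U)\,\mathcal E\right]\le C\|(q^B-q^{B'})(U)\|_{L^4}^2 .
\]
By duality, it suffices to prove that
\begin{equation}\label{dual}
\left|\E F(U_0,\zeta+\xi^{B'})-\E F(U_0,\zeta+\xi^{B})\right|\le Ch^{2s+7}
\end{equation}
for all $F\in C_c^\infty(\R^4)$ with $\|F(U)\|_{L^{4/3}}\le1$. With derivatives taken in $\zeta$, Taylor's formula gives $\E F(U_0,\zeta+\xi)=\E F(U)+T_1^B+T_2^B+T_3^B$, where
\begin{gather*}
T_1^B=\E[\nabla F(U)\cdot\xi],\qquad T_2^B=\tfrac12\E[\nabla^2F(U)(\xi,\xi)],\\
T_3^B=\tfrac12\int_0^1(1-\upsilon)^2\,\E\left[\nabla^3F(U_0,\Phi_\upsilon(\zeta))(\xi,\xi,\xi)\right]d\upsilon .
\end{gather*}

For $T_3^B$, condition on $(U_0,\tilde Z)$ and use
\[
(\partial_iF)\circ\Phi_\upsilon=\sum_j\big((\nabla\Phi_\upsilon)^{-1}\big)_{ji}\,\partial_j(F\circ\Phi_\upsilon)
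\]
to integrate by parts three times. By \eqref{xi} and $s\ge2$, the inverse Jacobian matrix and its first three derivatives are bounded. Each derivative of $\xi$ costs a factor $h^{-1}$, and each derivative of the Gaussian density costs a factor $C(1+|U|)$. The expectation in $T_3^B$ thus equals $\E[F(U_0,\Phi_\upsilon(\zeta))\,\Xi]$, where
\[
|\Xi|\le Ch^{3s+3}\mathcal L^3(1+|U|)^3 .
\]
H\"older's inequality and \eqref{change} bound it by $\|\mathcal E^{3/4}\Xi\|_{L^4}\le Ch^{3s+6}$. Therefore $|T_3^B|\le Ch^{2s+7}$.

For $T_2^B$, take $0<t<t'<2\Delta$, and put $(t_1,t_2,t_3)=(t,t'-t,2\Delta-t')$. Given $(U_0,Z_t,Z_{t'})$, the path consists of independent OU bridges. The conditional mean of $\zeta$ is therefore linear with bounded coefficients. Its conditional covariance is bounded above and below, uniformly in $t,t'$. Indeed, conditioning also on $Z_\Delta$ reduces the covariance and makes the two coordinates independent, and each coordinate then contains the integral of an independent bridge of length at least $\Delta/3$.

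Gaussian integration by parts in $\zeta$ now gives a quadratic polynomial $\Pi$, with bounded coefficients, such that
\begin{multline}\label{second}
\E\left[\nabla^2F(U)(\iota(t),\iota(t'))\chi(Z_t)\chi(Z_{t'})\right]\\
=\E\left[F(U)\iint\chi(z)\chi(z')\,\Pi(U,z,z')\,\varrho(z,z')\,dz\,dz'\right].
\end{multline}
Here $\varrho$ is the conditional density of $(Z_t,Z_{t'})$ given $U$. If $p_t$ denotes the OU transition density, Bayes' formula reads
\[
\varrho(z,z')=\frac{p_{t_1}(Z_0,z)\,p_{t_2}(z,z')\,p_{t_3}(z',Z_{2\Delta})\,p(\zeta\mid U_0,z,z')}{p_{2\Delta}(Z_0,Z_{2\Delta})\,p(\zeta\mid U_0)} .
\]
This is a Gaussian density whose covariance does not depend on $U$. Evaluating it at $U=0$ and $z=z'=0$ shows that $\sup\varrho\le C(t_1t_2t_3)^{-1/2}$. The formula also gives $-\partial_{z'}^2\log\varrho\le C/(t_2\wedge t_3)$. Hence
\[
|\partial_{z'}^k\varrho|\le C(t_1t_2t_3)^{-1/2}(t_2\wedge t_3)^{-k/2},\qquad k=0,1,2 .
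\]
We have $\int|\chi|\le Ch^{s+3}$, and $\chi$ is orthogonal to affine functions. We may bound the double integral in \eqref{second} either directly or after a Taylor expansion in $z'$. Its absolute value is at most
\[
Ch^{2s+6}(1+|U|)^2(t_1t_2t_3)^{-1/2}\min\{1,h^2/(t_2\wedge t_3)\}.
\]
For $j=2,3$, integration first with $t_j$ fixed gives
\[
\iint_{t<t'}(t_1t_2t_3)^{-1/2}\min\{1,h^2/t_j\}\,dt\,dt'\le C\int_0^\infty v^{-1/2}\min\{1,h^2/v\}\,dv\le Ch .
\]
Since $T_2^B$ is the integral of \eqref{second} over $t<t'$ in $B$, H\"older's inequality yields $|T_2^B|\le Ch^{2s+7}$. The bounds on $T_2$ and $T_3$ hold equally for $B'$.

Finally, $T_1^{B'}-T_1^B$ involves only times $t\in[\Delta/2,3\Delta/2]$. The same integration by parts gives
\[
\E[\nabla F(U)\cdot\iota(t)\,\chi(Z_t)]=\E\left[F(U)\int\chi(z)\,\Pi_1(U,z)\,\varrho_1(z)\,dz\right],
\]
where $\Pi_1$ is linear with bounded coefficients and $\varrho_1$ is the density of $Z_t$ given $U$. On this compact set of times, the conditional variance is positive and continuous in $t$. Each derivative of $\varrho_1$ is therefore uniformly bounded. The $s+4$ vanishing moments of $\varphi$ bound the inner integral by $Ch^{s+3}h^{s+4}(1+|U|)$. Thus $|T_1^{B'}-T_1^B|\le Ch^{2s+7}$, and \eqref{dual} follows.
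\end{proof}

\begin{lemma}\label{lem-example}
If $\|\varphi\|_{C^{s+2}}$ is a sufficiently small constant, then for all small $h$ the process $X^h=Z+\chi(Z)$ is a model in $\Sigma_2$. Its coefficients satisfy
\begin{equation}\label{separation}
\inf_{l\ \mathrm{affine}}\|b_h-l\|_I\ge ch^s,\qquad \inf_{v\in\R}\|\sigma_h^2-v\|_I\ge ch^{s+1}.
\end{equation}
The total variation distance between the laws of $(\breve X_1,\dots,\breve X_n)$ under $X^h$ and under $Z$ is at most $C\sqrt n\,h^{2s+7}$.
\end{lemma}

\begin{proof}
For $h\le1$, we have $\|\chi\|_{C^{s+2}}\le\|\varphi\|_{C^{s+2}}$. Thus $\psi(z)=z+\chi(z)$ is an increasing diffeomorphism, equal to the identity outside $[x_0-h,x_0+h]$. It\^o's formula shows that $X^h$ solves \eqref{sde}, with
\[
\sigma_h\circ\psi=\sqrt2\,(1+\chi'),\qquad b_h\circ\psi+\psi=\chi''-z\chi'+\chi .
\]
These coefficients differ from the OU coefficients by at most $C\|\varphi\|_{C^{s+2}}$ in $C^s(\R)$, with $C$ independent of $\varphi$. The mixing coefficients are those of $Z$, and the stationary density is $(\pi_Z/\psi')\circ\psi^{-1}$. In the original coordinates the OU model satisfies the assumptions with $R/2$, so $X^h$ satisfies them with $R$ when $\varphi$ is small enough.

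For small $h$, the formulas above give $\|b_h+x\|_I\ge ch^s$ and $\|\sigma_h^2-2\|_I\ge ch^{s+1}$. Both differences vanish at the endpoints of $I$. An affine function within distance $d$ of such a difference is bounded by $d$ on $I$, so the difference is bounded by $2d$. This proves \eqref{separation}.

Let $\mathcal O$ be the set of times within $\Delta/2$ of an odd multiple of $\Delta$. Consider the three sequences
\[
\zeta_i^{(0)}=\int Z_t\,\I_i(t)\,dt,\qquad
\zeta_i^{(1)}=\zeta_i^{(0)}+\int_{\mathcal O}\chi(Z_t)\,\I_i(t)\,dt,\qquad
\zeta_i^{(2)}=\int X_t^h\,\I_i(t)\,dt .
\]
To compare the first two, cover $[0,n\Delta]$ by at most $n$ blocks $[2j\Delta,(2j+2)\Delta]$, and add the values of $Z$ at their endpoints to the data. These values have the same law in both cases. Given them, the blocks are independent, and the law of each block depends only on its two endpoints.

The squared Hellinger distance is subadditive over products. Averaging over the endpoint values and applying Lemma \ref{lem-block} with $B=\emptyset$ and $B'=[\Delta/2,3\Delta/2]$, we bound it by $Cnh^{4s+14}$. Discarding the added data cannot increase the distance.

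To compare the second sequence with the third, use the blocks $[(2j-1)\Delta,(2j+1)\Delta]$ instead. Lemma \ref{lem-block} now applies with $B=[0,\Delta/2]\cup[3\Delta/2,2\Delta]$ and $B'=[0,2\Delta]$, and gives the same bound. The conclusion follows from the triangle inequality, since total variation is bounded by Hellinger distance.
\end{proof}

\section{Proofs of the Main Theorems}
\begin{proof}[\textbf{Proof of Theorem \ref{thm-diffusion}}]
We prove \eqref{stab-sigma} in the normalization of Section 3. It is trivial if $D>1/9$. Otherwise, take any $\delta\in(0,1/3]$ with $D\le\delta^2$. Lemma \ref{lem-J}, and Lemma \ref{lem-interp} with $m=s+2$, give
\[
\|r'\|_I\le C\delta^{2(s+1)/(2s+7)} .
\]
The function $\eta=a(1-r')^2-1$ is bounded in $C^s(I^+)$. Lemma \ref{lem-coercive}, and Lemma \ref{lem-interp} with $m=s$, give
\[
\|\eta\|_I\lessapprox\delta^{2s/(2s+3)} .
\]
For $s\ge2$ we have $s/(2s+3)>(s+1)/(2s+7)$, and the strict inequality absorbs the logarithmic factor. Since $a-1=\eta+ar'(1+u')$, it follows that $\|a-1\|_I\le C\delta^{2(s+1)/(2s+7)}$. Letting $\delta^2$ decrease to $D$ proves \eqref{stab-sigma}.

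Estimate the mean of each monomial $m$ of degree at most four by
\[
\frac1{n-5}\sum_{i=0}^{n-6}m(\breve X_{i+1},\dots,\breve X_{i+6}),
\]
and let $\hat D_\vartheta$, $\hat J_\vartheta$ be the resulting sample discrepancies. For random variables whose $\sigma$-fields have mixing coefficient $\alpha$, Davydov's inequality \cite{doukhan1994} states that $|\mathrm{Cov}(A,B)|\le8\alpha^{3/4}\|A\|_{L^8}\|B\|_{L^8}$. By Assumption \ref{as1}, each sample moment therefore has variance at most $C/n$. By Chebyshev's inequality, with $e_n=C(\varepsilon n)^{-1/2}$, the event
\[
\Omega_n=\Big\{\sup_{\vartheta\in\mathcal P}\big(|\hat D_\vartheta-D_\vartheta|+|\hat J_\vartheta-J_\vartheta|\big)\le e_n\Big\}
\]
has probability at least $1-\varepsilon$ for every model in $\Sigma_1$.

Let $\hat\vartheta$ be a measurable minimizer of $\hat D_\vartheta$ over $\mathcal P$, and reject $H_0$ if $\hat D_{\hat\vartheta}>e_n$. On $\Omega_n$, a null model is never rejected. On the same event, acceptance implies $D_{\hat\vartheta}\le2e_n$, which by \eqref{stab-sigma} excludes $H_1(C_\varepsilon a_n)$ for large $C_\varepsilon$. Hence the risk is at most $2\varepsilon$.

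For the band, take the constant $\hat\sigma_0^2$ as centre and
\[
\hat\rho=C(\hat D_{\hat\vartheta}+e_n)^{(s+1)/(2s+7)}
\]
as radius. On $\Omega_n$ it covers $\sigma^2$ by \eqref{stab-sigma}, and under $H_0$ it also satisfies $\hat\rho\le C_\varepsilon a_n$.

For the lower bounds, fix $\vartheta\in\mathcal P$, and apply Lemma \ref{lem-example} with $h=c'_\varepsilon n^{-1/(4s+14)}$. Choose $c'_\varepsilon$ so that the total variation distance is at most $\varepsilon$. By \eqref{separation}, the model $X^h$ belongs to $H_1(2c_\varepsilon a_n)$ for some $c_\varepsilon>0$. The sum of the error probabilities of any test at $P_\vartheta$ and at $X^h$ is at least $1-\varepsilon$. This completes $(1)$.

For bands we use the usual reduction to testing, as in \cite{hoffmann2011}. Under $P_\vartheta$, an honest band covers $\sigma_0^2$ with probability at least $1-\varepsilon$. By the total variation bound, it covers $\sigma_h^2$ with probability at least $1-2\varepsilon$. When it covers both, its radius is at least $c_\varepsilon a_n$. This completes $(2)$.
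\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-drift}}]
The assertions on the sign of $J_\vartheta$ follow from Lemma \ref{lem-J}. In the normalization of Section 3, Lemmas \ref{lem-J} and \ref{lem-interp} give
\[
\|r^{(j)}\|_I\le CJ^{(s+2-j)/(2s+7)},\qquad j=0,1,2 .
\]
Since $J\le C$ and $\beta=ar''+br'-\mu r$, we obtain \eqref{stab-b}.

Let $\hat\vartheta$ minimize $|\hat J_\vartheta|$ over $\mathcal P$. Reject $H_0$ if $|\hat J_{\hat\vartheta}|>e_n$, and take the band with centre $b_{\hat\vartheta}$ and radius $C(|\hat J_{\hat\vartheta}|+e_n)^{s/(2s+7)}$. On $\Omega_n$, every model satisfies $J_{\hat\vartheta}\le|\hat J_{\hat\vartheta}|+e_n$, and every null model satisfies $|\hat J_{\hat\vartheta}|\le e_n$. Together with \eqref{stab-b}, these facts give both upper bounds.

For the lower bounds, use the same pair $P_\vartheta$ and $X^h$ as in the preceding proof. Both belong to $\Sigma_2$, and their total variation distance is at most $\varepsilon$. By \eqref{separation}, $b_h$ is at distance at least $2c_\varepsilon a_n^*$ from every affine function, for some $c_\varepsilon>0$. The arguments for tests and bands apply unchanged.
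\end{proof}

\section{Examples}
We conclude with the two models simulated in \cite{jizhu}, taking $s=2$ as in that paper. The generators of both models have spectral gap $\kappa$, so both are exponentially mixing.

\begin{example}[\textbf{CIR process}]
Let $dX_t=\kappa(\theta-X_t)dt+\varsigma\sqrt{X_t}\,dW_t$ with $2\kappa\theta\ge\varsigma^2$, and let $I^+\subset(0,\infty)$. The stationary law is a gamma law, and the model belongs to $\Sigma_1$ for large $R$. If $\mathcal P$ contains a point with these values of $\kappa$ and $\theta$, it is a null model in Theorem \ref{thm-drift}. For every fixed $\Delta$, the honest band for the drift then has radius $O_P(n^{-1/11})$. Theorem \ref{thm-diffusion} does not apply to this model.
\end{example}

\begin{example}[\textbf{OU process}]
Let $dX_t=\kappa(\theta-X_t)dt+\sigma_0dW_t$ with $\vartheta\in\mathcal P$. Both theorems apply. For every fixed $\Delta$, there are bands, honest over $\Sigma_2$, with radii $O_P(n^{-3/22})$ for $\sigma^2$ and $O_P(n^{-1/11})$ for $b$. No estimator admits an honest uniform error bound of smaller order at this model.
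\end{example}

\end{document}
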